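# Recovering Maximally Sparse Solutions From Every Full-Spark Dictionary

Claude

*Autonomous unpublished manuscript*

***Abstract*—If every $n$ columns of an $n\times m$ dictionary are linearly independent, then a generic coefficient vector with $d<n$ nonzeros is the sparsest explanation of its measurements. Guarantees for finding it efficiently require much more of the dictionary. Wipf, Rao, and Nagarajan showed that Type II Bayesian estimation avoids such requirements when the magnitudes follow a sufficiently wide Jeffreys distribution, but the width depends on the dictionary and no running time is given. Here we show, for complex coefficients, that a constant width suffices. A randomized polynomial-time algorithm built from the Type II statistics succeeds for every full-spark dictionary and every support of size $d\le n-\epsilon m$. The required dynamic range depends only on $\epsilon$ and the allowed failure probability. At any fixed redundancy, efficient recovery therefore extends arbitrarily close to the identifiability limit, however coherent the dictionary is. With no spread in scale at all, for instance with complex Gaussian coefficients, the same algorithm recovers a number of nonzeros proportional to $n$.**

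***Index Terms*—Compressive sensing, Jeffreys prior, latent variable models, spark, sparse Bayesian learning, underdetermined inverse problems.**

## I. Introduction

This paper studies the noiseless model

$$y=\Phi x \tag{1}$$

where $\Phi\in\mathbb C^{n\times m}$ has columns $\phi_1,\dots,\phi_m$, $m>n$, and $x$ has $d$ nonzero entries. The only assumption on $\Phi$ is *full spark*: every $n$ columns are linearly independent. If $d<n$ and the nonzeros have a joint density, then $x$ is almost surely the unique solution of

$$\min_{x'}\|x'\|_0,\quad\text{s.t. } y=\Phi x'. \tag{2}$$

At $d=n$ uniqueness is lost, since any $n$ columns represent $y$.

Problem (2) is NP-hard in general [2], and the known ways of solving it efficiently assume more than full spark. Convex and greedy methods rely on incoherence or restricted isometry [3]–[5]. Message passing approaches $d=n$ on specially designed random dictionaries with a known prior [6]. Subspace methods accept any full-spark dictionary but need $d$ independent measurement vectors [7]. In source localization and similar applications, the dictionary is fixed by physics and is often extremely coherent.

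### A. Type II Estimation and the Role of Scale

Type II methods, including sparse Bayesian learning [8], give each coefficient a latent variance $\gamma_i$ and minimize

$$\mathcal L(\gamma)=y^H\Sigma_y^{-1}y+\log|\Sigma_y|+\sum_i f_i(\gamma_i),\qquad \Sigma_y=\Phi\,\mathrm{diag}[\gamma]\,\Phi^H. \tag{3}$$

Working over the reals with $f_i=0$, Wipf, Rao, and Nagarajan [1, Theorem 8] proved that every full-spark dictionary has constants $\nu_i>0$ with the following property. If $d<n$ and the sorted magnitudes satisfy $x_{(i+1)}\le\nu_i x_{(i)}$, then $x$ is the only minimum of the Type II problem. Let $J(a)$ be the approximate Jeffreys distribution, with density proportional to $1/r$ on $[a,1/a]$. For a given dictionary, magnitudes drawn from $J(a)$ meet this condition with probability tending to one as $a\to0$ [1, Theorem 10].

This suggests that a favorable coefficient distribution can replace all geometric assumptions on $\Phi$. Three obstacles remain. The $\nu_i$ depend on the dictionary in an uncontrolled way. Unless they are close to one, they force a dynamic range exponential in $d$. Finally, the absence of local minima does not bound the time needed to reach the global one.

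Later studies of Type II treat clustered dictionaries [9], connections with stepwise regression [10], and large Gaussian dictionaries [11]. Guarantees for greedy methods with decaying coefficients assume restricted isometry [12]. None of these removes the three obstacles.

### B. Preliminary Definitions and Problem Statement

The dictionary and the support $S$ of $x$ are arbitrary and fixed. The coefficients $x_j$, $j\in S$, are independent complex random variables. Their distributions may differ and are unknown to the algorithm. We call them *$K$-regular* if each has a density bounded by

$$K\int \frac{1}{\pi s^2}e^{-|\xi|^2/s^2}\,d\pi_j(s) \tag{4}$$

for some probability measure $\pi_j$ on $(0,\infty)$. Every circular Gaussian scale mixture is 1-regular. We call them *$L$-diverse* if

$$\Pr(r\le|x_j|\le er)\le 1/L\qquad\text{for all } r>0,\ j\in S. \tag{5}$$

Let $\Phi_F$ denote the columns indexed by $F$. If $|F|<n$ and $j\notin F$, then $\phi_j\notin\mathrm{span}\,\Phi_F$. Hence, for almost every $x$ supported on $S$,

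$$|F|<n\ \text{ and }\ y\in\mathrm{span}\,\Phi_F\quad\Longrightarrow\quad S\subseteq F. \tag{6}$$

Running time counts arithmetic operations, comparisons, elementary functions, and uniform random draws. Let $\chi(\Phi)$ be the ratio of the largest to the smallest modulus of an $n\times n$ minor. For a rational dictionary, $\log\chi(\Phi)$ is polynomial in the input length. It will affect only the running time. The letter $C$ denotes absolute constants.

The question is whether one value of $L$, independent of the dictionary and of its size, makes (2) tractable almost up to $d=n$.

### C. Overview

Section II answers this question affirmatively and compares the answer with earlier work on arbitrary dictionaries. Section III describes the algorithm. It uses the statistics that make up the gradient of (3), but it is not a descent method for (3). Section IV treats the main difficulty: the latent variables depend on $y$, so an unfavorable dictionary might steer them until the true coefficients cancel one another. Section V discusses limitations. Proofs are collected in the Appendix.

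## II. Recovery Guarantees

### A. Coefficients of Diverse Scales

*Theorem 1:* For all $\epsilon,\theta\in(0,1)$ and $K\ge1$ there is a constant $L_0=L_0(\epsilon,\theta,K)$ with the following property. Let $\Phi$ be any full-spark dictionary of any size, let $S$ be any support with

$$d\le n-\epsilon m, \tag{7}$$

and let the coefficients be $K$-regular and $L_0$-diverse. Then the algorithm of Section III returns $x$ with probability at least $1-\theta$. Its expected running time is polynomial in $m$, $1/\epsilon$, $1/\theta$, and $\log\chi(\Phi)$.

The probability is over the coefficients and the algorithm. The Jeffreys model is a special case.

*Corollary 1:* There is $a_0=a_0(\epsilon,\theta)>0$ such that the conclusion of Theorem 1 holds whenever the magnitudes are drawn i.i.d. from $J(a)$ with $a\le a_0$ and the phases are independent and uniform.

For example, a single value of $a$ permits recovery of $0.99n$ nonzeros, with probability $0.99$, from every full-spark $n\times10n$ dictionary and for every $n$. As $n$ grows with $a$ fixed, the ratios of consecutive sorted magnitudes tend to one, so no coefficient dominates the others. At the other extreme, $\epsilon=1/m$ gives polynomial time for every $d<n$, with a range that depends on $m$ but not on $\Phi$.

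Equivalently, $\Phi$ is a parity-check matrix of an arbitrary complex maximum distance separable code. The theorem corrects $n-\epsilon m$ errors at adversarial positions, whereas worst-case error values allow only $n/2$.

### B. Coefficients of Similar Scales

Diversity is needed only to approach $d=n$. A linear number of nonzeros can be recovered without it.

*Theorem 2:* For any full-spark $\Phi$, any support, and $K$-regular coefficients, the first pass of the algorithm with $\epsilon=n/m$ returns $x$ except with probability at most $CK(m/n)^8\,d/n$.

### C. Finite Precision and Earlier Guarantees

Exact data can sometimes be decoded by lattice reduction, using a large disparity in precision between the dictionary and the coefficients [13]. Theorem 1 does not depend on such an effect.

*Theorem 3:* In the setting of Theorem 1 there is $c_0=c_0(\epsilon,\theta,K)>0$ such that the following holds. If $x'$ is any measurable function of $x$ with $|x_i'-x_i|\le c_0m^{-2}|x_i|$ for all $i$, then on input $\Phi x'$ the algorithm returns $x'$ with probability at least $1-2\theta$.

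Thus the coefficients may be rounded to $O(\log m)$ significant bits, regardless of the conditioning of $\Phi$.

The closest earlier result for arbitrary dictionaries is due to Chandrasekaran, Meka, and Stavropoulos [14]. For a uniformly random support and arbitrary values, they obtain small prediction error in noise from about $d^4$ measurements, up to logarithmic and accuracy factors. They do not recover $x$. Kelner *et al.* [15] allow arbitrary supports, using about $d^2$ measurements for designs that become well conditioned after a rescaling and a low-rank correction. For worst-case data, there is conditional evidence that efficient sparse least squares must pay polynomially for poor conditioning [16]. We know of no earlier polynomial-time guarantee that reaches $d$ proportional to $n$, from one measurement vector, on every full-spark dictionary.

## III. A Latent Variable Algorithm

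The algorithm makes a sequence of *passes*. Each pass tries to find a small set $F$ whose span contains $y$. Members of $F$ are called *frozen*, and they behave as if $\gamma_i=\infty$. A failed pass is used to improve the starting point of the next. Put

$$\delta=\epsilon/5,\qquad R=10^4,\qquad \mu=\left(\frac{\delta^3}{200R^4}\right)^2. \tag{8}$$

We have not tried to optimize these values.

### A. Choosing the Latent Variables

A pass receives a weight vector from

$$\mathcal W=\Big\{w\in[0,1]^m:\ \sum_i w_i\le n-\epsilon m\Big\}$$

and sets $c_i=(1+2\delta)w_i+\delta$ and $F_0=\{i:c_i>1-\delta\}$. A set $F\supseteq F_0$ is *admissible* if $|F\setminus F_0|\le\delta m$. For such a set,

$$|F|+\sum_{i\notin F}(c_i+\delta)\le\delta m+\sum_{i=1}^m(c_i+\delta)\le n, \tag{9}$$

and in particular $|F|<n$.

Let $P$ project onto the orthogonal complement of $\mathrm{span}\,\Phi_F$. Let $\Sigma=\sum_{i\notin F}\gamma_iP\phi_i\phi_i^HP$, with pseudoinverse $\Sigma^+$. For $i,j\notin F$ define

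$$\beta_i^2=\phi_i^H\Sigma^+\phi_i,\qquad v_i=\frac{\phi_i^H\Sigma^+y}{\beta_i},\qquad G_{ij}=\frac{\phi_i^H\Sigma^+\phi_j}{\beta_i\beta_j}. \tag{10}$$

These are the usual Type II statistics [17]. The derivative of the first two terms of (3) with respect to $\gamma_i$ is $\beta_i^2(1-|v_i|^2)$. We choose $\gamma$ from $c$ and $F$ alone.

*Lemma 1:* Let $F$ be admissible and start from $\gamma_i=1$. While some $i\notin F$ has $\gamma_i\beta_i^2<c_i$, multiply the first such $\gamma_i$ by $e^{\delta/2}$. This stops within $4\delta^{-2}(m+2\log\chi(\Phi))$ steps. The unit vectors $u_i=(\Sigma^+)^{1/2}\phi_i/\beta_i$ then satisfy

$$\sum_{i\notin F}c_iu_iu_i^H\preceq I. \tag{11}$$

This is a one-sided form of the radial isotropic position of Barthe and Forster [18], [19], which has been used for robust estimation in [20], [21]. Since $G_{ij}=u_i^Hu_j$ and $c_i\ge\delta$,

$$\|G\|\le1/\delta,\qquad \sum_{i\notin F}|G_{ij}|^2\le1/\delta. \tag{12}$$

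### B. A Single Pass

Define a soft threshold $p(s)=\sin^2\omega(s)$, where

$$\omega(s)=\begin{cases}0,&s\le1,\\[2pt] \frac\pi2\big((s-1)/\delta\big)^2,&1<s<1+\delta,\\[2pt] \pi/2,&s\ge1+\delta.\end{cases}$$

A pass starts with $F=F_0$ and $A=\emptyset$. Every column has an *exposure*, initially zero. The following steps are repeated.

1. If $F$ is not admissible, the pass ends in *overflow*. Otherwise, if $y\in\mathrm{span}\,\Phi_F$, the algorithm returns the representation of $y$ on $F$.
2. Compute $\gamma$ by Lemma 1, and then $v$ and $G$.
3. Draw $\tau>0$ with $\tau^2$ uniform on $(0,\max_i|v_i|^2)$. *Flag* each $i\notin F$ independently with probability $p(|v_i|/\tau)$, and add the flagged indices to $A$.
4. For every newly flagged $i$ and every $j\notin F$, add $|G_{ij}|^2$ to the exposure of $j$. Freeze every column whose exposure is at least $\mu$.

Flagged columns are always frozen, because $G_{ii}=1$. Step 4 also freezes any column about which the flags may have revealed too much. The idea resembles individual privacy accounting [22]. By (12), each flag adds at most $1/\delta$ to the total exposure, so

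$$\text{overflow}\quad\Longrightarrow\quad|A|\ge\mu\delta^2m. \tag{13}$$

### C. Updating the Weights

Initially $w=0$. After an overflow, $F$ is discarded and

$$w\leftarrow\mathrm{Proj}_{\mathcal W}(w+\delta\mathbf 1_A), \tag{14}$$

where the projection is Euclidean. This is a projected perceptron, or online gradient, step [23]. At most $W=\lceil6/(\mu\delta^4\theta)\rceil$ passes are made.

## IV. Analysis of Cancellation

It is convenient to run a pass in continuous time. *Trials* $(t,\tau)$ form a Poisson process on $(0,\infty)^2$ with intensity $2\nu\tau\,dt\,d\tau$, where $\nu\in[1,2]$ is defined by $2\nu\int_0^\infty p(1/\tau)\tau\,d\tau=1$. At each trial, columns are flagged and frozen as above, using its value of $\tau$. Trials with $\tau\ge\max_i|v_i|$ do nothing, so this is the same algorithm. Column $i$ is flagged at rate exactly $|v_i|^2$.

By (6), success may be identified with $S\subseteq F$ for an admissible $F$. Passes after a success are regarded as empty. For $j\in S\setminus F$ put $z_j=\beta_jx_j$, so that

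$$v_i=\sum_{j\in S\setminus F}G_{ij}z_j. \tag{15}$$

Time integrals involving an index extend over the period in which the pass is running and that index is unfrozen. Define

$$Z_j^2=\int|z_j|^2dt,\qquad H_j=\int|v_j|^2dt.$$

Since $H_j$ is the accumulated rate of an event that occurs at most once,

$$\mathrm EH_j=\Pr(j\in A),\qquad\Pr(H_j>h)\le e^{-h}. \tag{16}$$

If $v_j=z_j$, coefficient $j$ is flagged when $Z_j$ is of order one. The danger is that the other terms of (15) cancel $z_j$.

### A. Cancellation Does Not Last

*Lemma 2:* For $K$-regular coefficients and every $j\in S$, pass number $k$ satisfies

$$\mathrm EZ_j^{3/2}\le CK(C/\delta^2)^{k-1}.$$

To escape a trial, $x_j$ must lie in a disc of radius about $\tau/\beta_j$. The center of the disc may depend on all earlier flags. The exposure rule ensures that those flags say too little about $x_j$ for the center to follow it.

### B. Cancellation Is Rare

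Say that $j\in S$ is *due* at the first trial of the pass at which it is unfrozen and $|z_j|\ge(1+2\delta)\tau$. Call $j$ *masked* if it is not flagged at that trial. Let $\mathcal M$ be the set of masked indices.

*Lemma 3:* For every $\eta>0$ there is $L_0$, depending only on $\eta$, $\delta$, and $W$, such that $L_0$-diverse coefficients satisfy $\mathrm E|\mathcal M|\le\eta m$ in each of the $W$ passes.

When $j$ is masked, the other coefficients indicate the scale of $x_j$. If many indices were masked, one could guess many independent scales better than (5) permits. The earlier passes enter only through $mW$ bits, which can be handled by a description-length argument of the kind used in adaptive data analysis [24].

### C. Consequences for the Flagged Set

*Lemma 4:* In every pass,

$$\mathrm E\sum_{i\in A}c_i\le\sum_{j\in S}\mathrm E\big[Z_j\sqrt{H_j}\big] \tag{17}$$

and

$$\mathrm E\sum_{i\in A}c_i\le(1+2\delta)\big(\mathrm E|A\cap S|+\mathrm E|\mathcal M|\big)+\sum_{j\in S}\mathrm E\big[Z_j\sqrt{H_j}\,\mathbf 1_{j\in\mathcal M}\big]. \tag{18}$$

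Lemmas 2 and 3 make the terms involving $\mathcal M$ negligible. Inequality (18) then says that $A$ contains more true indices than $w$ predicts, so (14) moves $w$ toward $\mathbf 1_S$. This can happen only a bounded number of times.

## V. Conclusion

The analysis in [1] suggested that the distribution of the nonzero coefficients can compensate for an unfavorable dictionary. For complex coefficients this holds uniformly. At fixed redundancy, a regular density gives polynomial-time recovery at linear sparsity on every full-spark dictionary. A constant spread of scales raises the sparsity to any prescribed fraction of $n$ below one.

The results have three limitations. First, each coefficient must have two real degrees of freedom. This covers a real dictionary with two real measurement vectors, but not the single real vector considered in [1]. On the real line, the proof of Lemma 2 gives only moments of order below one, whereas (18) needs an order above one. That case remains open. Second, our $L_0$ is doubly exponential in a polynomial of $1/(\epsilon\theta)$, so the theorem establishes tractability and is not a practical prescription. Third, we have not treated additive noise, and we make no claim about the standard Type II iterations.

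## Appendix

*Proof of Lemma 1:* By (9) and $m>n$, there are $c_i'\in[c_i+\delta,1]$ with $\sum_{i\notin F}c_i'=n-|F|$. Consider

$$\Psi(\gamma)=\log|\Sigma|-\sum_{i\notin F}c_i'\log\gamma_i,$$

with the determinant taken on the range of $P$. One step changes $\Psi$ by

$$\log\big(1+(e^{\delta/2}-1)\gamma_i\beta_i^2\big)-c_i'\delta/2\le c_i\delta/2+\delta^2/4-c_i'\delta/2\le-\delta^2/4.$$

By the Cauchy–Binet formula, $|\Sigma|=\sum_BD_B\prod_{i\in B}\gamma_i$. Here $B$ ranges over the sets of $n-|F|$ unfrozen indices, and $D_B$ equals $|\det\Phi_{B\cup F}|^2$ up to a common factor. The vector $c'$ is a convex combination of the indicators of these sets, so $\Psi\ge\min_B\log D_B$. Initially $\Psi\le m+\max_B\log D_B$. This bounds the number of steps. Finally, $\sum_i\gamma_i\beta_i^2u_iu_i^H=P$ gives (11). ∎

*Proof of Lemma 2:* Fix $j$ and all other coefficients, and regard $\xi=x_j$ as a point of the plane. Write $\beta=\beta_j$ and $J=\int\beta^2dt$, so that $Z_j^2=|\xi|^2J$. We will show that if $\xi$ is uniform on any square of side $s$, then in pass $k$

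$$\mathrm E(s^2J)^{3/4}\le C(C/\delta^2)^{k-1}. \tag{19}$$

This suffices. If the plane is tiled by squares of side $s$, the sum of the suprema of $(|\xi|/s)^{3/2}e^{-|\xi|^2/s^2}$ over the squares is at most $C$. The lemma follows for a Gaussian coefficient, and then in general by (4).

*Step 1: Likelihoods.* A *history* consists of the trials and the outcomes of the coins that decide the flags. Given the trials, its probability is $\psi(\xi)^2$. Here $\psi$ is a product of factors $\sin\omega_i$ or $\cos\omega_i$, with $\omega_i=\omega(|v_i|/\tau)$. There are finitely many possible pairs $(c,F)$, so $v$ is bounded on the square. Hence only finitely many factors differ from one, and $\psi$ is Lipschitz.

Let $U=\nabla_\xi\log\psi$. Given $\xi$, each coin adds to $U$ an increment of mean zero and second moment $|\nabla\omega_i|^2$. There are no increments while $j$ is frozen. Write $p_i=\sin^2\omega_i$ and

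$$b_i=\frac{|G_{ij}|^2\beta^2}{\tau^2}\,\mathbf 1\{1<|v_i|/\tau<1+\delta\}.$$

On $(1,1+\delta)$ we have $(\omega')^2=2\pi\omega/\delta^2\le\pi^2\delta^{-2}\sin\omega$. Together with (12), this gives

$$|\nabla\omega_i|^2\le10\delta^{-2}\sqrt{p_i}\,b_i,\qquad\int\sum_ib_i\,2\nu\tau\,d\tau\le4\beta^2. \tag{20}$$

*Step 2: A potential.* After each pass we choose a length $\rho\in\{s,s/R,s/R^2,\dots\}$, depending only on the history, and put

$$N=\mathrm E\big[\rho^{-3/2}(1+\rho^2|U|^2)\big].$$

Before the first pass, $\rho=s$ and $U=0$. To prove (19), it is enough to show that a pass starting with potential $N$ satisfies

$$\mathrm EJ^{3/4}\le CN,\qquad N_{\rm new}\le C\delta^{-2}N. \tag{21}$$

Divide the square into cells of side $\rho$. Condition on the earlier history and on the cell containing $\xi$, and rescale so that $\rho=1$. Now $\xi$ has density proportional to $\psi^2$ on a unit square. It suffices to prove (21) conditionally, with $N$ replaced by $I=1+\mathrm E|U|^2$. If $j\in F_0$ or the pass is empty, we keep $\rho$ and there is nothing to prove.

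While $j$ is unfrozen, define the *level* of a trial as the largest $l\ge1$ with $4\tau/\beta\le R^{-l}$, or as zero if there is none. Three facts will be used:

- For $l\ge1$, trials of level at least $l$ arrive at rate $\nu\beta^2R^{-2l}/16$. So the expected value of $\int\beta^2dt$ until the next trial of level above $l$ is at most $16R^{2l+2}$, for every $l\ge0$.
- A trial of level at most $l$ has $\beta^2/\tau^2\le16R^{2l+2}$.
- If $j$ remains unfrozen after a trial of level at least $l\ge1$, then $|v_j|<2\tau$. This confines $\xi$ to an open disc, determined by the history, that meets at most four cells of side $R^{-l}$.

*Step 3: Survival probabilities.* Consider a modified pass in which columns with $|G_{ij}|^2\ge\mu$, including $j$, are never flagged. The other coins are tossed one at a time. The modified pass halts at overflow, or as soon as the exposure of $j$ reaches $\mu$. That exposure therefore never exceeds $2\mu$. Any history that leaves $j$ unfrozen is at least as likely in the modified pass as in the real one, since we have only removed factors $1-p_i$. In this step, probabilities, $\psi$, and $U$ refer to the modified pass.

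Let $t_0$ be the start. For $l\ge1$, let $t_l$ be the arrival of the first trial of level at least $l$, before its coins are tossed, or the halt if that comes first. Let $\mathcal B_l$ be the event that, for every $1\le l'\le l$, such a trial arrives at $t_{l'}$ and its disc meets the cell of side $R^{-l'}$ containing $\xi$. Put

$$P_l=\Pr(\mathcal B_l),\qquad D_l=R^{-2l}\,\mathrm E\big[|U(t_l)|^2\mathbf 1_{\mathcal B_l}\big].$$

In the real pass, $j$ survives a trial of level at least $l$ with probability at most $P_l$.

Condition on $\xi$ and the history at $t_l$, and sum over the coins tossed between $t_l$ and $t_{l+1}$. All belong to trials of level at most $l$. The expectation of $\sum p_i|G_{ij}|^2$ is the expected gain in exposure, so

$$\mathrm E\sum p_ib_i\le2\mu\cdot16R^{2l+2}.$$

Also $\mathrm E\sum b_i\le(1/\delta+4)\,16R^{2l+2}$. The first term covers the trial arriving at $t_l$, by (12), and the second covers later trials, by (20). Now $2\sqrt{p_i}\le p_i/\sqrt\mu+\sqrt\mu$, so (20) and (8) give

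$$\mathrm E\sum|\nabla\omega_i|^2\le200\,\delta^{-3}\sqrt\mu\,R^{2l+2}=R^{2l-2}.$$

By orthogonality of the increments,

$$D_l':=R^{-2l}\,\mathrm E\big[|U(t_{l+1})|^2\mathbf 1_{\mathcal B_l}\big]\le D_l+R^{-2}P_l,\qquad R^2D_{l+1}\le D_l'. \tag{22}$$

On a square $Q$ of side $h$, the Poincaré inequality reads $\int_Q(\psi-\bar\psi)^2\le(h/\pi)^2\int_Q|\nabla\psi|^2$, where $\bar\psi$ is the mean. If $Q'\subset Q$ consists of at most four cells of side $h/R$, it follows that

$$\int_{Q'}\psi^2\le8R^{-2}\int_Q\psi^2+h^2\int_Q|\nabla\psi|^2.$$

Given the history at $t_{l+1}$, the event $\mathcal B_l$ is a union of cells of side $R^{-l}$, and $\mathcal B_{l+1}$ consists of at most four of their subcells. Applying the last inequality and integrating over histories gives

$$P_{l+1}\le8R^{-2}P_l+D_l'. \tag{23}$$

By (22) and (23), $P_{l+1}+R^2D_{l+1}\le10R^{-2}(P_l+R^2D_l)$. Since $10=R^{1/4}$,

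$$P_l\le R^2I\,R^{-7l/4}. \tag{24}$$

*Step 4: Completion.* Return to the real pass. Let $J_l$ be the part of $J$ accumulated while the highest level seen so far is $l$. Then $\Pr(J_l>0)\le P_l$ and

$$\mathrm EJ_l\le16R^{2l+2}P_l\le CIR^{l/4}.$$

Hölder's inequality gives $\mathrm EJ^{3/4}\le\sum_lP_l^{1/4}(\mathrm EJ_l)^{3/4}\le CI$, which is the first bound in (21).

Let $\Lambda$ be the highest level of a trial that arrives while $j$ is unfrozen, and take $\rho_{\rm new}=R^{-\Lambda}$. For $l\ge1$,

$$\Pr(\Lambda\ge l)=\frac{\nu R^{-2l}}{16}\sum_{l'<l}\mathrm EJ_{l'}\le CIR^{-7l/4},$$

so $\mathrm E\rho_{\rm new}^{-3/2}\le CI$. On $\{\Lambda=l\}$, the final value of $U$ equals $U$ stopped at the first trial of level above $l$. By (20), the latter has second moment at most

$$I+40\delta^{-2}\sum_{l'\le l}\mathrm EJ_{l'}\le C\delta^{-2}IR^{l/4}.$$

Multiplying by $R^{-l/2}$ and summing gives $\mathrm E[\rho_{\rm new}^{1/2}|U|^2]\le C\delta^{-2}I$. This proves (21). ∎

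*Proof of Lemma 3:* Here $C_\delta$ denotes constants depending only on $\delta$. Fix $\kappa\in(0,1/4]$. Form $T\subseteq S$ by including each index with probability $\kappa$, independently of everything else.

*Step 1: Estimating $v$ without $T$.* At a given trial, call $j\in S\setminus F$ *old* if it was due at an earlier trial, and *young* otherwise. A *pair* consists of a trial and a column $i$ that is unfrozen when the trial arrives. For each pair put $\alpha_j=G_{ij}z_j/\tau$ and

$$X=\sum_{j\text{ old}}\alpha_j+\frac1{1-\kappa}\sum_{j\text{ young},\,j\notin T}\alpha_j,\qquad V=\sum_{j\text{ young}}|\alpha_j|^2,\qquad V'=\sum_{j\text{ young},\,j\notin T}|\alpha_j|^2.$$

Call the pair *faint* if $|X|<\delta/2$ and $V'<1$. Its *leader* is the first young index that maximizes $|\alpha_j|$, and $\alpha_*$ denotes that maximum.

Condition on the entire run, so that only $T$ is random. Then $\mathrm EX=v_i/\tau$ and $\mathrm{Var}\,X\le2\kappa V$. Moreover,

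$$|\mathrm EX|\ge\delta\quad\Longrightarrow\quad\Pr(\text{faint})\le16\kappa/\delta^2. \tag{25}$$

For $V\le2$ this is Chebyshev's inequality. For $V>2$ it follows from Markov's inequality and $\mathrm E(V-V')=\kappa V$. The same argument applies conditionally on $j\in T$ for one specified young $j$, with mean $v_i/\tau-\alpha_j$.

*Step 2: Selecting masked indices.* Let $B$ consist of those $j\in T\cap\mathcal M$ such that:

- (a) $|z_j|\le\tau/\kappa$ at the trial where $j$ is due;
- (b) the pair formed by that trial and column $j$ is not faint;
- (c) $j$ is not the leader of a faint flagged pair at an earlier trial.

When $j$ becomes due, $\tau^2$ is uniform on $(0,|z_j|^2/(1+2\delta)^2)$. So (a) fails with probability at most $2\kappa^2$.

A masked $j$ has $|v_j|<(1+\delta)\tau$ when it is due, and hence $|v_j-z_j|\ge\delta\tau$. Thus (25) bounds the probability that (b) fails, given $j\in T$.

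Finally, suppose the leader $j$ of a flagged pair is due later. Then $j$ remains unfrozen, so $|G_{ij}|^2<\mu$. Also $|z_j|<2\tau$ and $|v_i|>\tau$. Therefore $|v_i/\tau-\alpha_j|\ge1/2$, and (25) applies given $j\in T$. There are at most $m$ flagged pairs. Combining the three cases,

$$\mathrm E|B|\ge\kappa\,\mathrm E|\mathcal M|-C_\delta\kappa^2m. \tag{26}$$

*Step 3: A guessing procedure.* The weight vector of the pass is determined by the earlier flagged sets, so it belongs to a fixed family of at most $2^{mW}$ vectors. For each $\hat w$ in this family and each $\hat B\subseteq T$, define a randomized procedure. It knows $\Phi$, $S$, $T$, the Poisson process of this pass, and the coefficients outside $\hat B$. It simulates a pass from $\hat w$, treating the indices of unknown coefficients as young, which lets it compute $X$ and $V'$. At each trial it acts as follows.

1. For each unfrozen $j\in\hat B$ whose coefficient is unknown and whose pair is not faint, it tosses a fair coin. On heads it guesses that $\tau\le\beta_j|x_j|\le\tau/\kappa$, and is then told $x_j$.
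2. It flags each unfrozen column with probability $\frac12\min(1,Y^2)$, where $Y=|X|^2+\sum|\alpha_j|^2$ and the sum is over young indices with known coefficients. It then updates the exposures and $F$, stopping at overflow or when $S\subseteq F$.

These actions have finite total rate, so the procedure is well defined. Let $\Pi(\hat w,\hat B)$ be the probability, over its own coins, that it makes a correct guess for every member of $\hat B$. Each guess concerns a coefficient independent of everything the procedure has seen. By (5), for $L$-diverse coefficients,

$$\mathrm E_x\,\Pi(\hat w,\hat B)\le\big(\lceil\log(1/\kappa)\rceil/L\big)^{|\hat B|}. \tag{27}$$

*Step 4: Reproducing the real pass.* Take $\hat w=w$ and $\hat B=B$. Let $\Pi_0$ be the probability that the procedure reproduces every flagging decision of the real pass and guesses each $j\in B$ exactly when it is due. Along this path all old coefficients are known, so its values of $X$ and $V'$ are the real ones. By (b) the guesses are available, and by (a) they are correct. Hence $\Pi_0\le\Pi(w,B)$. Using $1-q\ge e^{-2q}$ for $q\le1/2$,

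$$-\log\Pi_0\le C_\delta\sum_{\text{all pairs}}\min\big(1,(|X|^2+V)^2\big)+\sum_{\text{flagged pairs}}\big(1+2\log_+(1/Y)\big). \tag{28}$$

For the first sum, $\Theta_i=\tau^2(|X|^2+V)$ does not depend on $\tau$ and is determined before the trial. Moreover, $\int\min(1,\Theta_i^2/\tau^4)\,2\nu\tau\,d\tau=2\nu\Theta_i$. By (12) and (15),

$$\sum_i\Theta_i\le C_\delta\Big(\sum_i|v_i|^2+\sum_{j\text{ young}}|z_j|^2\Big).$$

The expected time integral of $\sum_i|v_i|^2$ is $\mathrm E|A|\le m$. A young index becomes due at rate at least $|z_j|^2/2$, and does so at most once. So the first sum in (28) has expectation at most $C_\delta m$.

For the second sum, condition on the run and fix a flagged pair. If it is not faint, then $Y\ge\delta^2/4$. If it is faint, then $V>0$, and by (c) its leader is either outside $B$ or due at this trial. In both cases the leader's coefficient is known, so $Y\ge\max(V',\alpha_*^2)$. Chebyshev's inequality gives $\Pr(\text{faint})\le2V$ and $\Pr(V'<V/2)\le4\alpha_*^2/V$. Therefore

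$$\mathrm E\log_+\frac1Y\le\log\frac4{\delta^2}+2V\log_+\frac2V+\frac{4\alpha_*^2}V\log\frac V{\alpha_*^2}\le C_\delta,$$

where the last two terms are absent if $V=0$. We conclude that $\mathrm E[-\log\Pi_0]\le C_\delta m$.

*Step 5: Comparison.* By Markov's inequality, $\Pi_0\ge e^{-C_\delta m/\kappa^2}$ except with probability $\kappa^2$. By (27), Markov's inequality, and a union bound over $(\hat w,\hat B)$, the probability that this holds together with $|B|\ge\kappa^2m$ is, for $L\ge\lceil\log(1/\kappa)\rceil$, at most

$$\Big[2^{W+1}e^{C_\delta/\kappa^2}\big(\lceil\log(1/\kappa)\rceil/L\big)^{\kappa^2}\Big]^m.$$

Choose $L$ so that the bracket is at most $\kappa^2$. Then $\mathrm E|B|\le3\kappa^2m$, and (26) yields $\mathrm E|\mathcal M|\le C_\delta\kappa m$. Taking $\kappa$ small enough proves the lemma. ∎

*Proof of Lemma 4:* Let $r=\sum_{j\in S\setminus F}z_ju_j$, so that $v_i=u_i^Hr$. By (11),

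$$\sum_{i\notin F}c_i|v_i|^2\le\|r\|^2=\sum_{j\in S\setminus F}\bar z_jv_j.$$

Since $i$ is flagged at rate $|v_i|^2$,

$$\mathrm E\sum_{i\in A}c_i\le\sum_{j\in S}\mathrm E\int|z_j||v_j|\,dt.$$

The Cauchy–Schwarz inequality gives (17).

For (18), split each integral at the time $\sigma_j$ when $j$ is due, with $\sigma_j=\infty$ if this never occurs. Index $j$ becomes due at rate at least $|z_j|^2/(1+2\delta)^2$, and is then either flagged or masked. Hence

$$\mathrm E\int_0^{\sigma_j}|z_j|^2dt\le(1+2\delta)^2\big(\Pr(j\in A)+\Pr(j\in\mathcal M)\big).$$

By (16) and Cauchy–Schwarz, the part before $\sigma_j$ has expectation at most $(1+2\delta)(\Pr(j\in A)+\Pr(j\in\mathcal M))$. The part after $\sigma_j$ vanishes unless $j$ is masked, and is at most $Z_j\sqrt{H_j}$. ∎

*Proof of Theorem 1:* By (6), any output is almost surely $x$. Each iteration of a pass flags a column with probability at least $(1+\delta)^{-2}>1/2$, and at most $m$ columns can be flagged. Lemma 1 then gives the running time. It remains to bound the probability $q$ that all $W$ passes overflow.

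Hölder's inequality with exponents $3/2,6,6$, together with (16), gives

$$\mathrm E\big[Z_j\sqrt{H_j}\,\mathbf 1_{j\in\mathcal M}\big]\le2\big(\mathrm EZ_j^{3/2}\big)^{2/3}\Pr(j\in\mathcal M)^{1/6}.$$

By Lemma 2 and concavity, the sum over $j$ is at most $C'm(\mathrm E|\mathcal M|/m)^{1/6}$, where $C'$ depends only on $K$, $\delta$, and $W$. By Lemma 3, we can choose $L_0$, depending only on these quantities, so that (18) becomes

$$\mathrm E\sum_{i\in A}c_i\le(1+2\delta)\,\mathrm E|A\cap S|+m/W$$

in every pass. Substituting $c_i=(1+2\delta)w_i+\delta$ and using $\delta\le1/5$,

$$\mathrm E\langle\mathbf 1_A,\mathbf 1_S-w\rangle\ge\tfrac23\delta\,\mathrm E|A|-m/W.$$

By (7), $\mathbf 1_S\in\mathcal W$, so the projection in (14) does not increase the distance to $\mathbf 1_S$. For accounting purposes apply (14) after every pass, successful or not. Each pass then decreases $\mathrm E\|w-\mathbf 1_S\|^2$ by at least

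$$2\delta\,\mathrm E\langle\mathbf 1_A,\mathbf 1_S-w\rangle-\delta^2\mathrm E|A|\ge\tfrac13\delta^2\,\mathrm E|A|-m/W.$$

By (13), $\mathrm E|A|\ge q\mu\delta^2m$ in every pass. The initial squared distance is at most $m$. Summing over the passes gives $\frac13Wq\mu\delta^4m\le2m$, so $q\le\theta$. ∎

*Proof of Corollary 1:* The coefficients are $L$-diverse with $L=2\log(1/a)$. Their density at modulus $r\in[a,1/a]$ is $1/(2\pi Lr^2)$. The mixture in (4) with $\pi_j=J(a)$ has density

$$\frac{e^{-a^2r^2}-e^{-r^2/a^2}}{2\pi Lr^2}.$$

For $a\le1/2$, the numerator is at least $e^{-1/4}-e^{-1}$ on $[a,1]$ and at least $e^{-1}-e^{-4}$ on $[1,1/a]$. Both exceed $1/3$. The coefficients are therefore 3-regular, and Theorem 1 applies. ∎

*Proof of Theorem 2:* In the first pass $c_i=\delta=n/(5m)$. Lemmas 1, 2, and 4 do not use (7). By (16), (17), Hölder's inequality, and Lemma 2 with $k=1$, we have $\delta\,\mathrm E|A|\le CKd$. By (13), the probability of overflow is at most

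$$\frac{CKd}{\mu\delta^3m}\le CK\Big(\frac mn\Big)^8\frac dn.\qquad\blacksquare$$

*Proof of Theorem 3:* Run the algorithm on $\Phi x$ and $\Phi x'$ with the same trials, deciding each flag with a common uniform variable. Until a flag differs, the runs share $c$, $F$, and $\gamma$. Since $p$ is monotone, disagreements at column $i$ occur at rate $\big||v_i|^2-|v_i'|^2\big|$. The total rate is at most $2\|v\|\|v-v'\|+\|v-v'\|^2$.

By (12) and (15), within one pass,

$$\Big(\int\|v-v'\|^2dt\Big)^{1/2}\le\frac{c_0}{\delta m^2}\sum_{j\in S}Z_j.$$

By Lemma 2, the right side exceeds $\Delta=\sqrt{c_0/m}$ with probability at most $C'\sqrt{c_0}$, where $C'$ depends only on $K$, $\delta$, and $W$. Since $\mathrm E\int\|v\|^2dt\le m$, the probability of a disagreement before the left side exceeds $\Delta$ is at most $2\sqrt m\,\Delta+\Delta^2\le3\sqrt{c_0}$. Choose $c_0$ so that $W(C'+3)\sqrt{c_0}\le\theta$.

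Suppose that no disagreement occurs and the first run succeeds. The second run cannot have stopped earlier, because then $v'=0$ and the next flag of the first run would have been a disagreement. Both runs therefore stop at the same $F\supseteq S$, and the second returns $x'$. ∎
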